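# Optimized Schwarz methods with matrix transmission conditions for elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Schwarz algorithm on two half-planes for the distributed control of the Poisson equation. The transmission conditions contain tangential differential operators of order $m$ with constant real $2\times2$ coefficients, one operator for each subdomain. Among all such conditions that are uniformly well posed, we determine the distance from the best convergence factor to $1$, up to constants depending only on $m$, for every overlap, control cost and frequency interval. With mesh size $h$ and overlap $0$ or $h$, the optimal complex Robin parameter gives a distance of order $h^{1/2}$ or $h^{1/3}$. We obtain $h^{1/6}$ or $h^{1/7}$ for $m=1$, and $h^{1/(4m+4)}$ or $h^{1/(4m+5)}$ for $m\ge2$. With complex scalar coefficients, no fixed order does better than $h^{1/8}$ or $h^{1/9}$.

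## 1 Introduction

Given a source $f$, a target $y_d$ and a cost $\nu>0$, we minimize $\|y-y_d\|_{L^2}^2+\nu\|u\|_{L^2}^2$ under the constraint $-\Delta y=f+u$. Let $p=-\nu u$ be the adjoint state, and put $\beta=1/\sqrt\nu$, $q=\beta p$ and $W=(y,q)^T$. The optimality system reads

$$-\Delta W-\beta JW=\begin{pmatrix}f\\-\beta y_d\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.\tag{1}$$

The matrix $J$ represents multiplication by $i$, so (1) is also a complex scalar equation for $w=y+iq$. This is the form used in [1, 2, 4].

As in [4], we cover $\mathbb R^2$ by $\Omega_1=\{x_1<L/2\}$ and $\Omega_2=\{x_1>-L/2\}$, with overlap $L\ge0$. The iterates $W_j^n$ solve (1) in $\Omega_j$, together with

$$(\partial_{n_1}+\mathcal M_1)(W_1^n-W_2^{n-1})=0\ \text{ on }\partial\Omega_1,\qquad(\partial_{n_2}+\mathcal M_2)(W_2^n-W_1^n)=0\ \text{ on }\partial\Omega_2.\tag{2}$$

Each $\mathcal M_j$ is an *operator of order $m$*, that is, a polynomial of degree at most $m$ in $\partial_{x_2}$ with constant real $2\times2$ coefficients. We identify it with its symbol $M_j(k)$, obtained by replacing $\partial_{x_2}$ with $ik$. We call it *complex* if its coefficients commute with $J$. It then acts on $w$ as a scalar differential operator.

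The algorithm of Benamou and Després [1, 2] corresponds to $\mathcal M_1=\mathcal M_2=\ell\in\mathbb C$. Delourme, Halpern and Nguyen [4, Theorems 2 and 3] optimized $\ell$. For mesh size $h$, their factor $\delta^*$ satisfies $1-\delta^*\sim ch^{1/2}$ if $L=0$ and $1-\delta^*\sim c'h^{1/3}$ if $L=h$. That approximation problem is developed further in [3]. Xu and Chen [10] optimized several Robin and Ventcel conditions for (1), in the spirit of [6]. For the complex equation, Dolean, Gander and Kyriakis [5, Theorems 3.1 and 4.1] obtained the overlap exponent $1/5$ with two-sided Robin conditions and $1/9$ with two-sided Ventcel conditions. To our knowledge, $1/9$ is the best published exponent for an algorithm of the form (2). Small exponents can also be reached by changing the parameters at each iteration [7], which (2) does not do. Matrix conditions have been used for the biharmonic equation in [8].

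Our purpose is to find the best rate that (2) can achieve. We take the Fourier transform in $x_2$ and write

$$\omega(k)=\sqrt{k^2-i\beta}=a-ib\quad(a\ge b>0),\qquad\Lambda(k)=aI-bJ.$$

Then $\Lambda^2=k^2I-\beta J$, and $\|\Lambda\|=|\omega|$ in the spectral norm. The errors have the form $e^{\Lambda(x_1-L/2)}c_1^n$ in $\Omega_1$ and $e^{-\Lambda(x_1+L/2)}c_2^n$ in $\Omega_2$. Inserting them in (2) gives $c_1^{n+1}=Tc_1^n$, where

$$T(k)=R_1e^{-L\Lambda}R_2e^{-L\Lambda},\qquad R_j=(M_j+\Lambda)^{-1}(M_j-\Lambda)=I-2(M_j+\Lambda)^{-1}\Lambda.\tag{3}$$

We call $M_j$ *admissible* if it satisfies the uniform well-posedness condition

$$\|(M_j(k)+\Lambda(k))^{-1}\|\le 2/|\omega(k)|\qquad\text{for all }k\in\mathbb R.\tag{4}$$

This implies $\|R_j\|\le5$. If $M_j$ is *accretive*, meaning $M_j+M_j^*\ge0$ for all $k$, the left side of (4) is at most $1/a\le\sqrt2/|\omega|$. Accretive operators, among them all the Robin parameters allowed in [4], are therefore admissible.

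Since $T(-k)=\overline{T(k)}$, it is enough to consider $0\le k_{\min}\le k\le k_{\max}$, with $k_{\min}<k_{\max}<\infty$. Writing $\rho$ for the spectral radius, we study

$$\delta_m^*=\inf_{M_1,M_2}\delta(M_1,M_2),\qquad\delta(M_1,M_2)=\max_{k\in[k_{\min},k_{\max}]}\rho(T(k))^{1/2},\tag{5}$$

where $M_1,M_2$ range over the admissible operators of order $m$. The infimum over the complex ones is denoted by $\delta_m^{\mathbb C}$. For $M_1=M_2=\ell$, the quantity $\delta$ is exactly the one minimized in [4].

## 2 General results on the best convergence factor

Put $\mu=|\omega(k_{\min})|$, $\kappa=|\omega(k_{\max})|/\mu$, and

$$\varepsilon_N=\min\Big\{1,\ \max\big(\kappa^{-\frac1{2N}},\,(L\mu)^{\frac1{2N+1}}\big)\Big\}.$$

**Theorem 1** *Let $N=2$ if $m=0$, $N=3$ if $m=1$, and $N=2m+2$ if $m\ge2$. There are constants $c,C>0$, depending only on $m$, such that for all $\nu$, $L$, $k_{\min}$ and $k_{\max}$,*

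$$c\,\varepsilon_N\le1-\delta_m^*\le C\,\varepsilon_N.\tag{6}$$

*The left inequality is achieved by operators for which*

$$\|T(k)^n\|\le Ce^{-cn\varepsilon_N}\qquad(n\ge0,\ k_{\min}\le k\le k_{\max}).\tag{7}$$

*For $m\le2$ these operators are explicit and accretive.*

The second theorem shows that for $m\ge1$ these rates cannot be reached within the complex formulation.

**Theorem 2** *Let $N'=2$ if $m\le1$, and $N'=4$ if $m\ge2$. With constants depending only on $m$,*

$$c\,\varepsilon_{N'}\le1-\delta_m^{\mathbb C}\le C\,\varepsilon_{N'}.$$

For fixed $\nu$ and $k_{\min}$, with $k_{\max}=\pi/h$ and $h\to0$, the distance from the best factor to $1$ thus has exact order $h^\alpha$, with $\alpha$ as follows.

| Transmission operators | $L=0$ | $L=h$ |
|---|---|---|
| one complex Robin parameter [4] | $1/2$ | $1/3$ |
| complex, $m\le1$ | $1/4$ | $1/5$ |
| complex, any $m\ge2$ | $1/8$ | $1/9$ |
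| matrix, $m=0$ | $1/4$ | $1/5$ |
| matrix, $m=1$ | $1/6$ | $1/7$ |
| matrix, $m=2$ | $1/12$ | $1/13$ |
| matrix, $m\ge3$ | $1/(4m+4)$ | $1/(4m+5)$ |

For $m=1$ the boundary operators in (2) are of first order, like Robin operators. In Theorem 2, the left inequality comes from the known two-sided conditions, and the new part is the right inequality. Unlike [4], we do not identify the leading constants.

In the proofs, $c$, $C$ and the constants in $O(\cdot)$ depend only on $m$ unless stated otherwise. Replacing $(k,\beta,L,M_j)$ with $(k/\mu,\beta/\mu^2,L\mu,M_j/\mu)$ leaves $T$ unchanged, so in Sections 3 to 5 we assume $\mu=1$. Then $k_{\min}\le1$ and $\beta\le1$, and for $k\ge k_{\min}$,

$$1\le|\omega|\le2\max(1,k),\qquad a\ge\max(k,|\omega|/\sqrt2),\qquad b\le1,\qquad\|\Lambda-kI\|=\frac{\beta}{|\omega+k|}\le\frac1{2k}.$$

Since $e^{-L\Lambda}=e^{-La}e^{LbJ}$ and $e^{LbJ}$ is a rotation of angle $Lb\le L$, admissible operators satisfy

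$$T=e^{-2La}\big(R_1R_2+O(L)\big).\tag{8}$$

We also use an elementary perturbation bound.

**(P)** *If $A$ and $B$ are $2\times2$ matrices of norm $O(1)$, each eigenvalue $\tau$ of $B$ is within $O(\|A-B\|^{1/2})$ of an eigenvalue of $A$.*

Indeed, $\det(\tau-A)=\det(\tau-A)-\det(\tau-B)=O(\|A-B\|)$.

## 3 Construction of operators with the optimal rate

This section proves (7) and the left inequalities of both theorems. Set $K=1/\varepsilon_N$.

Suppose first that $K\le K_0$, where $K_0$ depends only on $m$. Then $\kappa\le K_0^{2N}$ or $L\ge K_0^{-2N-1}$. The choice $M_1=M_2=I$ gives

$$\|T\|=e^{-2La}\Big(1-\frac{4a}{|\omega+1|^2}\Big)\le e^{-L}\Big(1-\frac1{2\kappa}\Big)\le1-c,$$

which suffices. We may therefore assume that $K$ is large. By the definition of $\varepsilon_N$,

$$L\le K^{-2N-1},\qquad\text{and}\qquad 2La\ge1/K\ \text{ whenever }k\le k_{\max}\text{ and }|\omega(k)|>K^{2N}.\tag{9}$$

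For the second assertion, note that $\kappa>K^{2N}$ forces $L=K^{-2N-1}$.

We use geometrically spaced parameters, a classical device in ADI methods and in [7]:

$$z_j=K^{2j-1},\qquad I_j=[z_j/K,\,z_jK].$$

The intervals $I_1,\dots,I_N$ cover $[1,K^{2N}]$.

**Complex operators.** Here $N$ is replaced by $N'$ in all of the above. For $N'=2$ take $\ell_1=z_1$ and $\ell_2=z_2$. For $N'=4$ take

$$\ell_1=\frac{z_1z_2+\omega^2}{z_1+z_2},\qquad\ell_2=\frac{z_3z_4+\omega^2}{z_3+z_4}.$$

These symbols are accretive, and $\|T\|=e^{-2La}\prod_{j\le N'}|z_j-\omega|/|z_j+\omega|$. If $|\omega|\in I_j$, the square of the $j$th factor is $1-4az_j/|z_j+\omega|^2\le1-c/K$. Larger values of $|\omega|$ are covered by (9). This proves the left inequality of Theorem 2.

**Matrix operators.** For $k>0$ and real $\gamma$, let

$$\varphi_{j,\gamma}(k)=\frac{z_j+i\gamma k-k}{z_j+i\gamma k+k},\qquad\varphi_j=\varphi_{j,0},\qquad\zeta_\gamma=\frac{i\gamma-1}{i\gamma+1}.$$

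We have $1-|\varphi_{j,\gamma}|^2=4z_jk/((z_j+k)^2+\gamma^2k^2)>0$. For $\gamma=O(1)$ and $k\in I_j$,

$$1-|\varphi_{j,\gamma}|^2\ge\frac cK,\qquad\varphi_{l,\gamma}=\begin{cases}1+O(1/K)&\text{if }l>j,\\ \zeta_\gamma+O(1/K)&\text{if }l<j.\end{cases}\tag{10}$$

Define $u_1,v_1,u_2,v_2$ by the following table. In its last row $\gamma=\cot(\pi/m)$, so that $\zeta_\gamma=e^{2\pi i/m}$.

| $m$ | $u_1$ | $v_1$ | $u_2$ | $v_2$ |
|---|---|---|---|---|
| $0$ | $\varphi_1$ | $\varphi_3$ | $\varphi_1$ | $\varphi_2$ |
| $1$ | $\varphi_1$ | $\varphi_3$ | $\varphi_1$ | $\varphi_{2,1}$ |
| $2$ | $\varphi_1$ | $\varphi_4\varphi_5$ | $\varphi_1\varphi_6$ | $\varphi_2\varphi_3$ |
| $\ge3$ | $\varphi_1\prod_{l=m+2}^{2m+1}\varphi_{l,\gamma}$ | $1$ | $\varphi_1\varphi_{2m+2}\prod_{l=2}^{m+1}\varphi_{l,\gamma}$ | $1$ |

Let $e_1=(1,0)^T$ and $e_2=(1,1)^T/\sqrt2$. In the orthonormal basis $(e_j,Je_j)$, put

$$R_j^0=\operatorname{diag}(u_j,v_j),\qquad\widetilde M_j=\operatorname{diag}(F_j,G_j),\qquad F_j=k\frac{1+u_j}{1-u_j},\qquad G_j=k\frac{1+v_j}{1-v_j}.$$

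Then $R_j^0=(\widetilde M_j+k)^{-1}(\widetilde M_j-k)$ is a contraction. Let $\widetilde R_j$ be given by (3) with $\widetilde M_j$ in place of $M_j$. The two bases make an angle $\pi/4$. As we shall see, this allows a factor that damps only one component to serve for both.

Under the map $u\mapsto k(1+u)/(1-u)$, the function $\varphi_{j,\gamma}$ becomes $z_j+i\gamma k$, and $\varphi_j\varphi_l$ becomes $(z_jz_l+k^2)/(z_j+z_l)$. For $m\le2$, $\widetilde M_j$ is therefore an accretive operator of order $m$, and we take $M_j=\widetilde M_j$.

For $m\ge3$, $F_j$ is rational and $G_j=\infty$. Formulas are then read as limits $G_j\to+\infty$, so that $(\widetilde M_j+\Lambda)^{-1}=e_je_j^T/(F_j+a)$. Rational symbols are usually made local through auxiliary unknowns [9]. In the next lemma, the second component of $W$ plays that role.

**Lemma 1** *For $m\ge3$ there are admissible operators $M_j$ of order $m$ with $\|R_j-\widetilde R_j\|\le K^{-3}$ for all $k$.*

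*Proof.* Fix $j$ and omit it. Write $u=\Pi_-/\Pi_+$, where $\Pi_\pm=\prod_l(z_l+i\gamma_lk\pm k)$ and $l$ runs over the factors of $u$. Then $F=X/Y$, with

$$X=\Pi_++\Pi_-,\qquad Y=(\Pi_+-\Pi_-)/k.$$

Since $\Pi_+(-k)=\overline{\Pi_-(k)}$, both $X$ and $Y$ are real polynomials in $ik$. We have $|u|<1$ for $k>0$, and $X(0),Y(0)>0$. Hence $Y\ne0$ and $\operatorname{Re}F>0$ on $\mathbb R$.

For $j=1$, the polynomials $\Pi_\pm$ have degree $m+1$ and opposite leading coefficients, because $\zeta_0\zeta_\gamma^m=-1$. Thus $\deg Y=m$ and $\deg X\le m$.

For $j=2$, they have degree $m+2$ and the same leading coefficient. The coefficient of $k^{m+1}$ in $\Pi_+-\Pi_-$ is that leading coefficient times $\sum_l2z_l/(1+\gamma_l^2)\neq0$. Thus $\deg Y=m$ and $\deg X=m+2$.

In both cases $-X=QQ'$ for real polynomials $Q,Q'$ in $ik$ of degree at most $m$: take $Q=1$ for $j=1$, and a real quadratic factor for $j=2$. In the basis $(e,Je)$, define

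$$M=\begin{pmatrix}0&\theta Q\\ \theta Q'&\theta^2Y\end{pmatrix},\qquad\theta\ge1.$$

A direct computation gives

$$\det(M+\Lambda)=\theta^2Y(F+a)+\theta b(Q-Q')+|\omega|^2.$$

The functions $Q/Y$, $Q'/Y$ and $\omega/Y$ are bounded on $\mathbb R$, and $|F+a|\ge|\omega|/\sqrt2$. So, uniformly in $k$ and with constants that may depend on $K$, the determinant is $\theta^2Y(F+a)(1+O(1/\theta))$ and the adjugate is $\theta^2Y(ee^T+O(1/\theta))$. Consequently

$$(M+\Lambda)^{-1}=\frac{ee^T+O(1/\theta)}{F+a}.$$

For large $\theta$ this gives (4), and by (3) the bound on $R-\widetilde R$. ∎

**Lemma 2** *Let $R=\operatorname{diag}(u,v)$ and $R'$ be contractions of $\mathbb C^2$, and suppose that both off-diagonal entries of $R'$ have modulus $g$. Then*

$$\|RR'R\|^2\le1-\tfrac16\,g^2(1-|uv|^2).$$

*Proof.* By symmetry assume $|u|\le|v|$. Then $d=1-|u|^2\ge\frac12(1-|uv|^2)$. Let $\xi$ be a unit vector and $\xi'=R'R\xi$. Adding the losses of norm in the two applications of $R$, we get

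$$1-\|R\xi'\|^2\ge E:=d|\xi_1|^2+(1-|v|^2)|\xi_2|^2+d|\xi_1'|^2.$$

The first component of $\xi'=R'R\xi$ gives $g|v\xi_2|\le|\xi_1|+|\xi_1'|$. Since $d,g\le1$,

$$dg^2=dg^2\big(|\xi_1|^2+|v\xi_2|^2+(1-|v|^2)|\xi_2|^2\big)\le3E.\qquad∎$$

**Lemma 3** *Estimate (7) holds at the frequencies $k\ge K/2$.*

*Proof.* The resolvent identity gives

$$\widetilde R_j-R_j^0=-2(\widetilde M_j+\Lambda)^{-1}(\Lambda-k)\big(I-k(\widetilde M_j+k)^{-1}\big).$$

By accretivity both inverses have norm at most $1/k$, so the difference has norm at most $2/k^2$. With Lemma 1, (8) and (9), this yields

$$T=e^{-2La}\big(R_1^0R_2^0+O(K^{-2})\big).$$

If $k>K^{2N}$, then $\|T\|\le1-c/K$ by (9).

Otherwise $k\in I_l$ for some $l\le N$. We claim that there is an ordering $(j,j')$ of the two subdomains such that

$$1-|u_jv_j|^2\ge c/K,\qquad|u_{j'}-v_{j'}|\ge c.\tag{11}$$

Choose $j$ so that $u_jv_j$ contains a factor of index $l$. The first inequality then follows from (10).

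If $l=1$, then $u_{j'}-v_{j'}=\varphi_1-1+O(1/K)$, and $|\varphi_1-1|\ge2/3$ because $k\ge K/2$. If $l\ge2$, the table and (10), with $\zeta_0=-1$ and $\zeta_\gamma^m=1$, give $(u_{j'},v_{j'})=(-1,1)+O(1/K)$. The only exception is $m=1$, $l=3$, where the pair is $(-1,i)+O(1/K)$. This proves (11).

In the basis $(e_j,Je_j)$, the off-diagonal entries of $R^0_{j'}$ have modulus $|u_{j'}-v_{j'}|/2$. The product $(R_1^0R_2^0)^2$ contains $R_j^0R_{j'}^0R_j^0$, and its remaining factor is a contraction. Lemma 2 therefore gives $\|T^2\|\le1-c/K+O(K^{-2})$. As $\|T\|=O(1)$, (7) follows. ∎

At lower frequencies $\Lambda$ cannot be replaced by $kI$, and we compute the eigenvalues directly.

**Lemma 4** *Estimate (7) holds at the frequencies $k\le K/2$.*

*Proof.* Here $1/\sqrt2\le a\le K$, so $s=2a/(K+a)$ satisfies $c/K\le a/K\le s\le1$. In every row of the table, $u_j=\varphi_1+O(k/K^3)$ and $v_j=1+O(k/K^3)$. Hence

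$$\widetilde M_j^{-1}=K^{-1}e_je_j^T+O(K^{-3}),$$

and by continuity this also holds at $k=0$.

Let $P_j=e_je_j^T\Lambda/a$. It is a projection of rank one and norm at most $\sqrt2$, and $(I+aP_j/K)^{-1}=I-\frac s2P_j$. From $\widetilde R_j=2(I+\widetilde M_j^{-1}\Lambda)^{-1}-I$ and Lemma 1 we get $R_j=I-sP_j+O(sK^{-2})$. By (8) and (9),

$$T=e^{-2La}(I-sB),\qquad B=A+O(K^{-2}),\qquad A=P_1+P_2-sP_1P_2.$$

We have $\operatorname{tr}P_1P_2=(a^2-b^2)/(2a^2)=:g^2$, with $0\le g\le1/\sqrt2$. The matrix $I-sA=(I-sP_1)(I-sP_2)$ has trace $2(1-s)+s^2g^2$ and determinant $(1-s)^2$. Its eigenvalues are therefore the squares of the roots $r_\pm$ of

$$r^2-sg\,r-(1-s)=0.$$

These roots satisfy $0\le-r_-\le r_+$ and $(1-r_+)(1-r_-)=s(1-g)>0$. So $r_+<1$ and $1-r_+\ge s(1-g)/2\ge s/8$.

Applying (P) to $A$ and $B$ gives $\rho(I-sB)\le1-s/8+O(s/K)\le1-s/9$. In a Schur triangular form, the off-diagonal entry of $I-sB$ is $O(s)$. Thus

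$$\|T^n\|\le C(1+ns)(1-s/9)^n\le Ce^{-ns/18}\le Ce^{-cn/K}.\qquad∎$$

Lemmas 3 and 4 prove (7). Since $\rho(T)=\lim_n\|T^n\|^{1/n}$, the left inequality of (6) follows.

## 4 Sharpness of the rate in the non-overlapping case

Without overlap, $T=R_1R_2$. We bound the width of a frequency range on which this matrix can contract at a given rate.

**Theorem 3** *Let $\mu=1$, $0<\eta\le1$ and $k_1\ge1$. Let $M_1,M_2$ be admissible of order $m$, with $\rho(R_1R_2)\le1-\eta$ on $[1,k_1]$. Then $k_1\le C\eta^{-2N}$. If both operators are complex, then $k_1\le C\eta^{-2N'}$.*

We may assume $k_1>2$. The first assertion will follow from a study of the scalar function

$$S(k)=\operatorname{tr}\big[(I+R_1R_2)(I-R_1R_2)^{-1}\big].$$

**Lemma 5** *On $[2,k_1]$,*

$$\operatorname{Re}S\ge\tfrac\eta8\,(1+|S|^2),\tag{12}$$

$$iS=\frac{\sum_{j\in\mathcal J}c_j(ik)^j\,(1+O(1/k))}{\sum_{l=0}^{2m}d_l(ik)^l}.\tag{13}$$

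*The coefficients $c_j,d_l$ are real. The finite set $\mathcal J\subset\mathbb Z$ depends only on $m$, and its elements are at most $\max(m+1,3m-1)$.*

*Proof.* $S$ is the sum of $\sigma=(1+\tau)/(1-\tau)$ over the two eigenvalues $\tau$ of $R_1R_2$. Each term satisfies

$$\operatorname{Re}\sigma=\tfrac14|1+\sigma|^2(1-|\tau|^2)\ge\tfrac\eta4(1+|\sigma|^2),$$

and (12) follows by addition.

With $A_j=\Lambda^{-1}M_j$, we have

$$(A_1+I)(I-R_1R_2)(A_2+I)=2(A_1+A_2),\qquad(A_1+I)(I+R_1R_2)(A_2+I)=2(I+A_1A_2).$$

Hence $M_1+M_2$ is invertible, and

$$S=\operatorname{tr}\big[(M_1+M_2)^{-1}(\Lambda+M_1\Lambda^{-1}M_2)\big]=H/D.$$

Here $D=\det(M_1+M_2)$ is a real polynomial in $ik$ of degree at most $2m$, and

$$H=U_1a+U_2b+(U_3a+U_4b)/|\omega|^2.$$

The $U_j$ are real polynomials in $ik$, of degree at most $m$ for $j=1,2$ and at most $3m$ for $j=3,4$.

Suppose first that $\beta=1$. For $k>1$, the functions $a$, $b$, $a/|\omega|^2$ and $b/|\omega|^2$ are convergent real Laurent series in odd powers of $k$, of degrees $1,-1,-1,-3$. As the $U_j$ vary freely within their degree bounds, the functions $iH$ therefore form a finite-dimensional space of real Laurent series in $ik$, of degree at most $\max(m+1,3m-1)$. Gaussian elimination gives a basis $(\psi_j)_{j\in\mathcal J}$ of this space with distinct degrees $j$. We normalize it so that $\psi_j(k)=(ik)^j(1+O(1/k))$ for $k\ge2$.

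For general $\beta\le1$, homogeneity shows that $iH$ is a real combination of the functions $\psi_j(k/\sqrt\beta)$. The relative remainders are then $O(\sqrt\beta/k)=O(1/k)$, which proves (13). ∎

We next compare $S$ with its dominant monomials, as in the Newton polygon method. For $t=\log k\in[\log2,\log k_1]$, set

$$\chi(t)=\max_{c_j\ne0}\,(\log|c_j|+jt)-\max_{d_l\ne0}\,(\log|d_l|+lt).$$

Neither maximum is empty, since $S$ is finite and nonzero. The corners of the two maxima cut the interval into $O(1)$ *pieces*. On each piece the maximizing indices $j,l$ are constant, and $\chi$ has the integer slope $j-l$. Both indices are nondecreasing from one piece to the next.

**Lemma 6** *Either $k_1=O(1)$, or there is $\lambda=\log(1/\eta)+O(1)$ such that:*

1. *$|\chi|\le\lambda$ everywhere;*
2. *a piece on which $\chi$ is constant has length at most $2(\lambda-|\chi|)$;*
3. *if $m=1$, a piece with $j=l=2$ has length at most $\lambda-|\chi|$.*

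*Proof.* Let $t$ lie in a piece, at distance at least $r$ from both ends. In each sum of (13), every other monomial is at most $e^{-r}$ times the dominant one in modulus. Also $1/k\le e^{-r}$. So for $r\ge r_0$, where $r_0$ is a large constant,

$$S=\pm\,i^{\,j-l-1}e^{\chi(t)}\big(1+O(e^{-r})\big).\tag{14}$$

By (12), $\eta/8\le|S|\le8/\eta$. Thus $|\chi|\le\log(1/\eta)+O(1)$ outside a set of measure $O(1)$. If that set is the whole interval, then $k_1=O(1)$. Otherwise assertion 1 follows, because the slopes of $\chi$ are $O(1)$.

If $j=l$, the main term of (14) is purely imaginary. Then (12) gives $\eta(1+e^{2\chi})\le Ce^{\chi-r}$, and hence

$$r\le\log(1/\eta)-|\chi|+O(1).$$

Taking the midpoint of the piece proves assertion 2. Pieces with $r<r_0$ are covered by increasing $\lambda$ by a constant.

If $m=1$ and $j=l=2$, neither sum has a term of higher degree. Then (14) holds at the right end of the piece, with $r$ equal to its full length. This proves assertion 3. ∎

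*Proof of Theorem 3.* We may assume that assertions 1 to 3 hold. Give each piece an entry value and an exit value, with $\chi$ evaluated at its left and right end respectively.

| $\chi$ on the piece | entry | exit |
|---|---|---|
| increasing | $\lambda-\chi$ | $\lambda-\chi$ |
| constant | $3\lambda-\lvert\chi\rvert$ | $\lambda+\lvert\chi\rvert$ |
| decreasing | $3\lambda+\chi$ | $3\lambda+\chi$ |

All these values lie in $[0,4\lambda]$. The length of a piece is at most its entry value minus its exit value. This follows from assertion 2 for constant pieces, and from $|\chi'|\ge1$ for the others.

Consider a junction at which $l$ increases by $d\ge0$. We claim that the new entry value exceeds the preceding exit value by at most $2\lambda d$.

- If $d\ge2$, this holds because all values lie in $[0,4\lambda]$.
- If $d=0$, then $j$ increases, and so does the slope. Between two increasing pieces, or two decreasing pieces, the excess is $0$. From decreasing to constant, or from constant to increasing, it is $-\chi-|\chi|\le0$. From decreasing to increasing it is $-2\lambda-2\chi\le0$.
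- If $d=1$, the slope drops by at most $1$, so only three more transitions are possible. From increasing to constant, or from constant to decreasing, the excess is $2\lambda+\chi-|\chi|\le2\lambda$. From constant to constant it is $2\lambda-2|\chi|\le2\lambda$.

Let $l_*$ be the index $l$ of the last piece, and $\Phi_*$ its exit value. Summing over the pieces, we obtain

$$\log(k_1/2)\le4\lambda+2\lambda l_*-\Phi_*.\tag{15}$$

Since $l_*\le2m$, the right side is at most $(4m+4)\lambda$. This equals $2N\lambda$ when $m\ne1$.

Let $m=1$. If $l_*\le1$, then (15) gives the bound $6\lambda$. If $l_*=2$, then, since $j\le2$, the last piece is either decreasing or has $j=l=2$. In the first case $\Phi_*\ge2\lambda$. In the second, assertion 3 allows us to replace $\Phi_*$ by $2\lambda$. The bound is again $6\lambda=2N\lambda$. Thus $k_1\le C\eta^{-2N}$ for every $m$.

We turn to complex operators. Such an operator acts on $w$ with a symbol $\ell(k)=\sum_{j\le m}\alpha_jk^j$, where $\alpha_j\in\mathbb C$. In an orthonormal eigenbasis of $J$, we have $M=\operatorname{diag}(\ell(k),\overline{\ell(-k)})$ and $\Lambda=\operatorname{diag}(\omega,\bar\omega)$. Hence

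$$|\det R|=\frac{|\ell(k)-\omega|\,|\ell(-k)-\omega|}{|\ell(k)+\omega|\,|\ell(-k)+\omega|}.$$

At each $k\in[1,k_1]$, one of $|\det R_1|$ and $|\det R_2|$ is at most $1-\eta$. It is therefore enough to show that

$$Z=\{k\ge1:\ |\det R(k)|\le1-\eta\}$$

has measure at most $N'\log(1/\eta)+O(1)$ with respect to $dk/k$.

Let $n(k)=\min_\pm|\ell(\pm k)+\omega|$. Pairing numerators with denominators in the two possible ways gives

$$1-|\det R|\le\frac{2|\ell(k)+\ell(-k)|}{n(k)},\qquad1-|\det R|\le\frac{4|\omega|}{n(k)}.\tag{16}$$

Put

$$E=E_0+E_1,\qquad E_0=\frac{|\alpha_0|k^{-1}}{1+|\alpha_1|},\qquad E_1=\frac{\sum_{j\ge2}|\alpha_j|k^{j-1}}{1+|\alpha_1|}.$$

If $E\le1/4$, then $n(k)\ge(1+|\alpha_1|)k/16$. This follows from (4) when $|\alpha_1|\le7$, and from the triangle inequality and $|\omega|\le2k$ otherwise. The first bound in (16) then gives $1-|\det R|\le CE$. Hence $E\ge c\eta$ on $Z$.

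Outside a set of measure $O(1)$, one monomial of $\ell$ dominates the others enough that $|\ell(\pm k)|\ge\frac12\sum_j|\alpha_j|k^j\ge Ek/2$. At such points $E\ge8$ implies $n(k)\ge Ek/4$, and the second bound in (16) gives $1-|\det R|\le C/E$.

So on $Z$, apart from a set of measure $O(1)$, one of $E_0,E_1$ lies in $[c\eta,C/\eta]$. Each of these functions is either zero, or monotone with $|d\log E_j/d\log k|\ge1$. Each therefore stays in that range on a set of measure at most $2\log(1/\eta)+O(1)$. Since $E_1=0$ for $m\le1$, this is the required bound on $Z$. ∎

## 5 Sharpness of the rate in the overlapping case

We now prove the right inequalities of Theorems 1 and 2, for all $L\ge0$. Let $M_1,M_2$ be admissible of order $m$, and put $\eta=1-\delta(M_1,M_2)$. Suppose that $\eta\ge A\varepsilon_N$ for some $A\ge2$. We show that this is impossible once $A$ exceeds a constant depending only on $m$.

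Since $\eta\le1$, we have $\varepsilon_N<1$. Therefore

$$\kappa\ge(A/\eta)^{2N},\qquad L\le(\eta/A)^{2N+1}.$$

Let $k_1=\frac12(A/\eta)^{2N}$. As $k_{\max}^4\ge\kappa^4-1$ and $k_{\min}\le1$, the interval $[1,k_1]$ is contained in $[k_{\min},k_{\max}]$. On this interval $2La\le4Lk_1\le\eta$, so

$$\rho(e^{2La}T)\le e^\eta(1-\eta)^2\le1-\eta.$$

By (8), (P) and $\sqrt L\le\eta/A$, we obtain for large $A$

$$\rho(R_1R_2)\le1-\eta+C\eta/A\le1-\eta/2\qquad\text{on }[1,k_1].$$

Theorem 3 now gives $\frac12(A/\eta)^{2N}\le C(2/\eta)^{2N}$, which bounds $A$. Hence $1-\delta(M_1,M_2)\le C\varepsilon_N$ for every admissible pair. For complex operators the same argument applies with $N'$ in place of $N$. Theorems 1 and 2 are proved. ∎

## 6 Illustration

We write out the conditions of Section 3 in the original variables, for small $\varepsilon_N$. Put

$$z_j=\mu\,\varepsilon_N^{-(2j-1)},\qquad V_{jl}=\frac{z_jz_l-\partial_{x_2}^2}{z_j+z_l}.$$

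For $m=1$, where $N=3$, the quantities transmitted in (2) are

$$\begin{aligned}&(\partial_{n_1}+z_1)\,y,&&(\partial_{n_1}+z_3)\,q&&\text{on }\partial\Omega_1,\\&(\partial_{n_2}+z_1)(y+q),&&(\partial_{n_2}+\partial_{x_2}+z_2)(y-q)&&\text{on }\partial\Omega_2.\end{aligned}$$

Three Robin conditions and one oblique derivative condition thus give the exponents $1/6$ and $1/7$.

For $m=2$, where $N=6$, the transmitted quantities are

$$\begin{aligned}&(\partial_{n_1}+z_1)\,y,&&(\partial_{n_1}+V_{45})\,q&&\text{on }\partial\Omega_1,\\&(\partial_{n_2}+V_{16})(y+q),&&(\partial_{n_2}+V_{23})(y-q)&&\text{on }\partial\Omega_2.\end{aligned}$$

One Robin condition and three Ventcel conditions give the exponents $1/12$ and $1/13$. In both cases the subdomain problems are coercive and need no auxiliary unknown.

For $m\ge3$, the operators of Lemma 1 are admissible, but they have large coefficients and need not be accretive. All these comparisons concern the continuous problem on two half-planes. We have not optimized the constants, and we make no claim about the mesh size at which the new conditions overtake the complex ones.

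## References

[1] J.-D. Benamou. A domain decomposition method with coupled transmission conditions for the optimal control of systems governed by elliptic partial differential equations. *SIAM J. Numer. Anal.*, 33(6):2401–2416, 1996.

[2] J.-D. Benamou and B. Després. A domain decomposition method for the Helmholtz equation and related optimal control problems. *J. Comput. Phys.*, 136(1):68–82, 1997.

[3] B. Delourme and L. Halpern. A complex homographic best approximation problem. Application to optimized Robin-Schwarz algorithms, and optimal control problems. *SIAM J. Numer. Anal.*, 59, 2021.

[4] B. Delourme, L. Halpern, and B. T. Nguyen. Optimized Schwarz methods for elliptic optimal control problems. In *Domain Decomposition Methods in Science and Engineering XXIV*. Springer, 2018.

[5] V. Dolean, M. J. Gander, and A. Kyriakis. Closed form optimized transmission conditions for complex diffusion with many subdomains. *SIAM J. Sci. Comput.*, 45, 2023. arXiv:2204.09754.

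[6] M. J. Gander. Optimized Schwarz methods. *SIAM J. Numer. Anal.*, 44(2):699–731, 2006.

[7] M. J. Gander and G. H. Golub. A non-overlapping optimized Schwarz method which converges with arbitrarily weak dependence on $h$. In *Fourteenth International Conference on Domain Decomposition Methods*, 2003.

[8] M. J. Gander and Y. Liu. On the definition of Dirichlet and Neumann conditions for the biharmonic equation and its impact on associated Schwarz methods. In *Domain Decomposition Methods in Science and Engineering XXIII*. Springer, 2017.

[9] D. Givoli. High-order local non-reflecting boundary conditions: a review. *Wave Motion*, 39:319–326, 2004.

[10] Y. Xu and X. Chen. Optimized Schwarz methods for the optimal control of systems governed by elliptic partial differential equations. *J. Sci. Comput.*, 79, 2019. doi:10.1007/s10915-018-0886-4.
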